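\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{probdefinition}{Problem Definition}

\newcommand{\GB}{\textsc{GB}\xspace}
\newcommand{\MG}{\textsc{MG}\xspace}
\newcommand{\RGB}{\textsc{RGB}\xspace}
\newcommand{\MRG}{\textsc{MRG}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\W}[1]{\ensuremath{\mathsf{W}[#1]}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Gerrymandering Bribery:\\ Approximability and Parameterized Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A briber pays voters to change districts so that her favorite alternative wins a district based plurality election. Dey proved that this problem is \NP-complete in four variants, according to whether prices are uniform and whether districts must stay connected, and asked about approximation and parameterized algorithms. We strengthen his result for the easiest variant, which has unit prices and no connectivity requirement, and hence for all four. With $m$ alternatives, this variant is \NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$. The exponent is optimal for this variant, because we also give a polynomial time $13m$-approximation for it. The same variant is \W{1}-hard in the number of districts, \W{1}-hard in the number of alternatives, and \W{2}-hard in the budget, but it is fixed-parameter tractable in any two of these together. For positive integer prices, and assuming $\FPT\ne\W{1}$, we determine for each of the four variants exactly which combinations of the three parameters give fixed-parameter tractability.
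\end{abstract}

\section{Introduction}

In a district based election, every district holds a plurality vote, and the alternative that carries the most districts is elected. The outcome depends on how the voters are grouped, and choosing the groups to favor one alternative is called gerrymandering. Most algorithmic work lets the manipulator draw a new map. Dey~\cite{Dey} proposed a model in which a map is already in place and the manipulator, called the briber, pays for each voter whose district changes.

The model has four variants. In \textsc{Gerrymandering Bribery} (\GB), prices are arbitrary and every district must be connected in a given graph on the voters. \textsc{Reverse Gerrymandering Bribery} (\RGB) has no graph. Their unit price cases are \textsc{Minimum Gerrymandering} (\MG) and \textsc{Minimum Reverse Gerrymandering} (\MRG). Thus \MRG is a special case of the other three. Throughout, $n$, $m$ and $k$ are the numbers of voters, alternatives and districts, and $B$ is the budget.

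The main result of~\cite{Dey} is that all four problems are \NP-complete. For \RGB this holds with two alternatives, and for \MG with two alternatives and two districts. The same paper gives polynomial time algorithms for \MRG when one of $k$, $m$, $B$ is constant.

\subsection{Motivation}

\NP-completeness leaves a briber two ways out. She may overpay a little, or she may use an algorithm whose superpolynomial part depends only on a small parameter. The algorithms of~\cite{Dey} are not of the second kind, since the degree of their running time grows with the parameter. Dey poses both directions as open problems, and singles out the budget and the number of districts as parameters. The questions are most delicate for \MRG, where a reduction has neither prices nor edges with which to forbid a move.

\subsection{Contribution}

We first find the approximation exponent of \MRG in terms of $m$. For every $\varepsilon>0$, approximating the least number of moves within $m^{1-\varepsilon}$, or within $n^{1/2-\varepsilon}$, is \NP-hard [Theorem~\ref{thm:inapprox}]. The ratio $13m$ is achievable in polynomial time [Theorem~\ref{thm:approx}]. For \MG, the ratio $n^{1-\varepsilon}$ is \NP-hard to achieve even with two alternatives and two districts [Theorem~\ref{thm:mg}].

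We then show that \MRG is \W{1}-hard in $m$ [Theorem~\ref{thm:m}], \W{1}-hard in $k$ [Theorem~\ref{thm:k}], and \W{2}-hard in $B$ [Theorem~\ref{thm:B}]. So none of Dey's three algorithms for \MRG can be replaced by a fixed-parameter algorithm unless $\FPT=\W{1}$. Theorem~\ref{thm:k} is the least direct of these. It uses the fact that one moved voter can help the briber twice, by leaving one district and by entering another. A tight budget then forces linear equations among the winning vote counts of different districts.

Two more reductions and three exact algorithms, all based on standard techniques, complete the classification in Table~\ref{tab}.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Parameter & \MRG & \RGB & \MG and \GB\\\hline
$k$ & \W{1}-hard [Thm.~\ref{thm:k}] & \W{1}-hard [Thm.~\ref{thm:k}] & para-\NP-hard~\cite{Dey}\\
$m$ & \W{1}-hard [Thm.~\ref{thm:m}] & para-\NP-hard~\cite{Dey} & para-\NP-hard~\cite{Dey}\\
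$B$ & \W{2}-hard [Thm.~\ref{thm:B}] & \W{2}-hard [Thm.~\ref{thm:B}] & \W{2}-hard [Thm.~\ref{thm:B}]\\
$k+m$ & \FPT [Thm.~\ref{thm:km}] & \FPT [Thm.~\ref{thm:km}] & para-\NP-hard~\cite{Dey}\\
$k+B$ & \FPT [Thm.~\ref{thm:kB}] & \FPT [Thm.~\ref{thm:kB}] & \W{1}-hard [Thm.~\ref{thm:mg}]\\
$m+B$ & \FPT [Thm.~\ref{thm:mB}] & \W{1}-hard [Thm.~\ref{thm:rgb}] & \W{1}-hard [Thm.~\ref{thm:mg}]\\
$k+m+B$ & \FPT [Thm.~\ref{thm:km}] & \FPT [Thm.~\ref{thm:km}] & \W{1}-hard [Thm.~\ref{thm:mg}]
\end{tabular}
\caption{Parameterized complexity with positive integer prices. Para-\NP-hard means \NP-hard for a constant value of the parameter.}\label{tab}
\end{table}

\subsection{Related Work}

The closest work is~\cite{Dey}. A later version appeared as~\cite{Dey23}; our comparisons and theorem numbers refer to the arXiv version. We know of no earlier approximation algorithm or parameterized hardness result for \MRG. The term reverse gerrymandering is due to Lev and Lewenberg~\cite{LL}, and the complexity of bribery was first studied by Faliszewski, Hemaspaandra and Hemaspaandra~\cite{FHH}.

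Parameterized results are known for drawing districts from scratch. Eiben et al.~\cite{EFPS} treat the geographic model of Lewenberg, Lev and Rosenschein~\cite{LLR}. The graph model of Cohen-Zemach, Lewenberg and Rosenschein~\cite{CLR} is studied by Bentert, Koana and Niedermeier~\cite{BKN}, by Gupta et al.~\cite{GJPRS}, and by Fraser, Lavallee and Sullivan~\cite{FLS}, who prove \W{2}-hardness in the number of districts on trees. These lower bounds rely on the geometry or on the graph, and \MRG has neither. Stoica et al.~\cite{SCDG} regroup voters with a different goal, namely small margins of victory. We credit borrowed techniques where we use them.

\section{Preliminaries and Problem Definitions}

\subsection{Voting Setting}

We write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. Let $A$ be the set of alternatives, $V$ the set of voters, and $c\in A$ the briber's favorite. Only top choices matter under plurality. An \emph{$a$-voter} is a voter whose top choice is $a$, and $n_a$ is the number of $a$-voters.

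A \emph{partition} divides $V$ into $k$ nonempty labeled districts. An alternative \emph{wins} a district if no alternative has more votes there. As in~\cite{Dey}, a tied district counts for all its winners. The \emph{score} of an alternative is the number of districts it wins. A partition is \emph{successful} if $c$ has a strictly larger score than every other alternative. We often use three immediate facts.
\begin{itemize}
\item[(F1)] The score of $a$ is at most $n_a$. If it equals $n_a$, then $a$ has exactly one vote in each district it wins.
\item[(F2)] If $k\ge2$, then $c$ has score at least $2$ in every successful partition, since every district has a winner.
\item[(F3)] In a fixed district, moving one voter changes each vote count, and each difference of two vote counts, by at most $1$.
\end{itemize}

\subsection{Problem Definition}

\begin{probdefinition}[\cite{Dey}]
An instance of \GB consists of an election, a graph $G$ on $V$, a partition $(P_i)_{i\in[k]}$ into connected districts, the alternative $c$, a budget $B$, and prices $\pi(v,i)$ for $v\in V$ and $i\in[k]$. The question is whether some successful partition $(Q_i)_{i\in[k]}$ into connected districts has cost $\sum_i\sum_{v\in Q_i}\pi(v,i)\le B$. In \RGB there is no graph and no connectivity requirement. \MG and \MRG are the cases of \GB and \RGB in which every change of district has price $1$.
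\end{probdefinition}

We take $\pi(v,i)=0$ for $v\in P_i$, and all other prices to be positive integers. Without such a normalization, scaling would make the parameter $B$ meaningless. In particular, a solution moves at most $B$ voters. We write $\OPT$ for the least cost of a solution when the budget is dropped, and $\OPT=\infty$ if there is none. An $\alpha$-approximation algorithm returns a solution of cost at most $\alpha\cdot\OPT$ whenever $\OPT<\infty$.

Choosing the complete graph or unit prices gives the following.

\begin{proposition}[{\cite[Proposition~1]{Dey}}]\label{prop}
\MRG is a special case of both \RGB and \MG, and these are special cases of \GB. The inclusions preserve $n,m,k,B$ and $\OPT$.
\end{proposition}

See~\cite{Cygan} for parameterized complexity. We use the following standard results, with the solution size as parameter: \textsc{Clique} and \textsc{Independent Set} are \NP-hard and \W{1}-hard, and \textsc{Set Cover} is \W{2}-hard.

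\section{Results: Algorithmic Hardness}

Our first two theorems come from a single reduction from the following problem.

\begin{probdefinition}[\textsc{Unary Bin Packing}]
Given positive integers $d_1,\dots,d_t$, $r$ and $K$ in unary, decide whether items of sizes $d_1,\dots,d_t$ fit into $r$ bins of capacity $K$.
\end{probdefinition}

This problem is \NP-hard~\cite{GJ} and \W{1}-hard parameterized by $r$~\cite{JKMS}. By doubling the sizes and the capacity we may assume that all $d_i\ge2$. Let $D=\sum_i d_i$. We may also assume $r\le t$ and $K\le D\le rK$, since all other instances are trivial to decide.

\begin{lemma}\label{lem:bin}
From such an instance and an integer $q\ge2$ we can construct, in time polynomial in $D$ and $q$, an \MRG instance with $m=q+r+1$ and $\OPT<\infty$ such that $\OPT\le D$ if the items fit, and $\OPT\ge D+q-1$ otherwise. If $q\ge D$, then $q\le m\le 2q$ and $q\le n\le4q^2D$.
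\end{lemma}

\begin{proof}
The alternatives are $c$, the \emph{bin alternatives} $a_1,\dots,a_r$, and the \emph{blockers} $z_1,\dots,z_q$. Let $L=K+D+q$. The districts are as follows.
\begin{itemize}
\item There are $t+1$ districts with a single $c$-voter each.
\item Each blocker $z_h$ has $t$ \emph{safe} districts, each containing $L$ $z_h$-voters. One safe district of $z_1$ also contains $K$ $a_j$-voters for every $j\in[r]$.
\item For $i\in[t]$, the \emph{item district} $I_i$ contains $d_i-1$ voters of every blocker.
\end{itemize}
Thus $n=t+1+qtL+rK+q(D-t)$. The bounds on $m$ and $n$ follow from $r\le t\le D/2$ and $K\le D\le q$.

To see that $\OPT<\infty$, send each voter in an item district to a safe district of her blocker. Then put one of the $rK\ge t$ voters of the bin alternatives into each item district. Now $c$ has score $t+1$ and every other alternative has score at most $t$.

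Suppose that the items fit. If item $i$ lies in bin $j$, move $d_i$ $a_j$-voters to $I_i$. There are enough of them, and $a_j$ becomes the only winner of $I_i$. Again $c$ has score $t+1$ and all others have at most $t$. Hence $\OPT\le D$.

Conversely, consider a successful partition reached with at most $D+q-2$ moves. Each blocker initially leads by at least $D+q$ in its safe districts, so by (F3) it still wins them. Since $n_c=t+1$, the score of $c$ is exactly $t+1$, and no blocker wins an item district.

Let $w_i\ge1$ be the winning vote count in $I_i$. The $w_i$ voters of a winner of $I_i$ all came from elsewhere. Every blocker ends with at most $w_i-1$ votes in $I_i$, so at least $(d_i-w_i)^+$ of its voters left $I_i$. We have counted voters of blockers by origin and other voters by destination, so no voter is counted twice. Therefore
\[
D+q-2\ \ge\ \sum_{i}\bigl(w_i+q(d_i-w_i)^+\bigr)\ \ge\ D+(q-1)\sum_i(d_i-w_i)^+ .
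\]
It follows that $w_i\ge d_i\ge2$ for all $i$. By (F1), $c$ does not win $I_i$, so some $a_j$ does. Put item $i$ in such a bin $j$. As there are only $K$ $a_j$-voters, bin $j$ receives total size at most $K$.
\end{proof}

\begin{theorem}\label{thm:inapprox}
For every fixed $\varepsilon>0$, it is \NP-hard to approximate \MRG within $m^{1-\varepsilon}$, and also within $n^{1/2-\varepsilon}$. This holds even on instances with $\OPT<\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:bin} with $q=D^{\lceil3/\varepsilon\rceil}$. Then $q^\varepsilon\ge D^3\ge2D^{3/2}$, so
\[
m^{1-\varepsilon}\le \frac{2q}{q^\varepsilon}\le\frac qD
\qquad\text{and}\qquad
n^{1/2-\varepsilon}\le\frac{2q\sqrt D}{q^{\varepsilon}}\le\frac qD .
\]
If the items fit, an algorithm with either ratio moves at most $q$ voters. Otherwise it moves at least $D+q-1>q$ voters.
\end{proof}

\begin{theorem}\label{thm:m}
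\MRG is \W{1}-hard parameterized by the number of alternatives.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:bin} with $q=2$ and set $B=D$. Then $m=r+3$.
\end{proof}

We turn to the number of districts. We go through an intermediate problem, whose hardness follows from the standard encoding of edges as sums in a Sidon set.

\begin{probdefinition}[\textsc{List Equations}]
Given $N$ in unary, a matrix $M\in\{0,1\}^{r\times d}$ with at least three ones in every column, and nonempty sets $Y_1,\dots,Y_d\subseteq[N]$, decide whether there are $y_j\in Y_j$ with $\sum_jM_{\rho j}y_j=N$ for every $\rho\in[r]$.
\end{probdefinition}

\begin{lemma}\label{lem:list}
\textsc{List Equations} is \W{1}-hard parameterized by $r+d$.
\end{lemma}

\begin{proof}
Suppose we seek a clique of size $\ell\ge2$ in a simple graph on $[\nu]$ with at least one edge. Let $s(v)=(2\nu+1)v^2+v$ and $N=2s(\nu)+1$. For $u,v\in[\nu]$, the sum $s(u)+s(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

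For $i\in[\ell]$, take a variable $y_i$ with list $\{s(v):v\in[\nu]\}$. For $i<j$, take a variable $y_{ij}$ with list $\{N-s(u)-s(v):uv\text{ is an edge}\}$, and write the equation $y_i+y_j+y_{ij}=N$ three times. Values $y_i=s(v_i)$ extend to a solution exactly when $v_iv_j$ is an edge for all $i<j$. Finally, $r+d=O(\ell^2)$.
\end{proof}

\begin{theorem}\label{thm:k}
\MRG is \W{1}-hard parameterized by the number of districts, even if only two voters vote for $c$.
\end{theorem}

\begin{proof}
We reduce from \textsc{List Equations}. Let $\delta_j$ be the number of ones in column $j$, so that $3\le\delta_j\le r$. Put
\[
C=(r+2)N,\qquad g(j,y)=C-\delta_jy,\qquad B=dC+rN,\qquad H=2B+1 .
\]
For $y\in Y_j$ we have $2N\le g(j,y)\le C\le B$. The budget is $B$. The alternatives are $c$, $z$, one alternative $b_\rho$ for each $\rho\in[r]$, and one \emph{selector} $a_{j,y}$ for each $j\in[d]$ and $y\in Y_j$. There are $k=d+r+3$ districts.
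\begin{itemize}
\item Two districts contain a single $c$-voter each.
\item District $R$ contains $2H$ $z$-voters, and $g(j,y)$ voters of each selector $a_{j,y}$.
\item For $j\in[d]$, district $X_j$ contains $H$ $b_\rho$-voters for each $\rho$ with $M_{\rho j}=1$. For each $y\in Y_j$, it also contains $H+1-2y-g(j,y)>0$ voters of $a_{j,y}$.
\item For $\rho\in[r]$, district $E_\rho$ contains $H$ $b_\rho$-voters and $H+2N-1$ $z$-voters.
\end{itemize}
The selector $a_{j,y}$ has $H+1-2y$ voters in total. The construction takes polynomial time.

Suppose that $(y_j)$ solves the equations. For each $j$, move all $a_{j,y_j}$-voters of $R$ to $X_j$. Whenever $M_{\rho j}=1$, move $2y_j$ $b_\rho$-voters from $X_j$ to $E_\rho$. Summing the equations gives $\sum_j\delta_jy_j=rN$, so the number of moves is
\[
\sum_j(C-\delta_jy_j)+2\sum_j\delta_jy_j=B .
\]
In $X_j$, the selector $a_{j,y_j}$ now has $H+1-2y_j$ votes, every $b_\rho$ has at most $H-2y_j$, and every other selector has at most $H-1-2N$. In $E_\rho$, the alternative $b_\rho$ has $H+2N$ votes and is the only winner. The only winner of $R$ is $z$. So $c$ has score $2$ and all others have at most $1$.

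Conversely, consider a successful partition reached with at most $B$ moves. We first identify the winners. Since $n_c=2$, every other alternative wins at most one district. In $R$, the alternative $z$ keeps at least $2H-B>2B$ votes and all others have at most $C+B\le2B$, so $z$ wins $R$. In each $X_j$ and each $E_\rho$, some alternative keeps at least $H-B>B$ votes, so an alternative that was initially absent cannot win there. Hence $E_\rho$ is won by $b_\rho$ and not by $z$. In turn, $X_j$ is won by no $b_\rho$, so it is won by a selector $a_{j,y_j}$ with $y_j\in Y_j$.

We now count moves. Write the final vote count of $a_{j,y_j}$ in $X_j$ as $H+1-2y_j-\Delta_j$, where $\Delta_j\ge0$. At least $C-\delta_jy_j-\Delta_j$ of its voters moved. Let $\mu_\rho$ be the number of moved $b_\rho$-voters plus the number of $z$-voters that left $E_\rho$. If $M_{\rho j}=1$, then at least $2y_j+\Delta_j$ $b_\rho$-voters left $X_j$, because $b_\rho$ does not win there. Thus
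\[
\mu_\rho\ge u_\rho:=\sum_jM_{\rho j}(2y_j+\Delta_j).
\]
In $E_\rho$, the alternative $b_\rho$ started $2N-1$ votes behind $z$ and ended strictly ahead, so also $\mu_\rho\ge2N$. Together,
\[
\mu_\rho\ge\max(u_\rho,2N)=\tfrac12u_\rho+N+\tfrac12|u_\rho-2N| .
\]
The sets of voters counted for the various $j$ and $\rho$ are pairwise disjoint. Using $\sum_\rho u_\rho=\sum_j\delta_j(2y_j+\Delta_j)$, we obtain
\[
B\ \ge\ \sum_j(C-\delta_jy_j-\Delta_j)+\sum_\rho\mu_\rho
\ \ge\ B+\sum_j\Bigl(\frac{\delta_j}2-1\Bigr)\Delta_j+\frac12\sum_\rho|u_\rho-2N| .
\]
Since $\delta_j\ge3$, every $\Delta_j$ is $0$ and every $u_\rho$ is $2N$. This says that $(y_j)$ solves the equations.
\end{proof}

For the budget, we adapt Dey's encoding of sets by tied districts~\cite[Theorems~2 and~4]{Dey}.

\begin{theorem}\label{thm:B}
\MRG is \W{2}-hard parameterized by the budget.
\end{theorem}

\begin{proof}
Suppose we ask whether at most $B$ of the sets $S_1,\dots,S_t$ cover a universe $U$, where $1\le B\le t$. Let $f_u$ be the number of sets containing $u$. The alternatives are $c$ and $a_u$ for $u\in U$, and the budget is $B$. For $j\in[t]$, district $P_j$ contains one $c$-voter and one $a_u$-voter for each $u\in S_j$. District $R$ consists of $2B+1$ $c$-voters. For each $u$, there are $t+1-f_u$ further districts consisting of $2B+1$ $a_u$-voters. All initial scores equal $t+1$. By (F3), $B$ moves can change winners only in $P_1,\dots,P_t$.

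Given a cover of size at most $B$, move one $c$-voter from $R$ to $P_j$ for each set $S_j$ in the cover. Every $a_u$ loses a district and $c$ loses none.

Conversely, consider a successful partition reached with at most $B$ moves. Select $S_j$ if a $c$-voter entered $P_j$ or a voter of another alternative left $P_j$. Each move selects at most one set. Fix $u\in U$. Each district contributes $-1$, $0$ or $1$ to the score of $c$ minus the score of $a_u$, and the contribution of some $P_j$ must have increased. If $u\notin S_j$, that contribution was already $1$. Hence $u\in S_j$, and $c$ is now strictly ahead of $a_u$ in $P_j$. So $S_j$ is selected, and the selected sets cover $U$.
\end{proof}

Proposition~\ref{prop} carries these results over to the other variants.

\begin{corollary}
Theorems~\ref{thm:inapprox}--\ref{thm:B} also hold for \RGB, \MG and \GB.
\end{corollary}

With non-uniform prices, the budget remains a hard parameter when the number of alternatives is fixed.

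\begin{theorem}\label{thm:rgb}
\RGB is \W{1}-hard parameterized by the budget, even with two alternatives.
\end{theorem}

\begin{proof}
Suppose we seek a clique of size $\ell$ in a graph $(U,E)$, where $4\le\ell\le|U|$. Put $\gamma=\binom\ell2-\ell>0$ and $B=2\binom\ell2$. The alternatives are $c$ and $z$. For $u\in U$, district $P_u$ contains $\deg(u)+1$ voters of each alternative. For $e\in E$, district $P_e$ contains two $z$-voters. There are also $|E|+1$ districts with a single $c$-voter and $\gamma$ districts with a single $z$-voter. For each edge $e$ at $u$, a separate $c$-voter of $P_u$ can move to $P_e$ at price $1$. All other moves have price $B+1$.

Consider moves of total price at most $B$. Suppose that $s$ vertex districts lose a voter and $f$ edge districts receive two voters. The former change from a tie to a win for $z$ alone, and the latter from a win for $z$ alone to a tie. No other winners change. The score of $c$ minus that of $z$ was $1-\gamma$, so the new partition is successful exactly when $f-s\ge\gamma$.

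A clique of size $\ell$ gives $s=\ell$ and $f=\binom\ell2$ at cost $B$. Conversely, let $f-s\ge\gamma$. The budget gives $f\le\binom\ell2$, so $s\le\ell$. Also $f\le\binom s2$, and $\binom s2-s<\gamma$ for $0\le s<\ell$. Thus $s=\ell$ and $f=\binom\ell2$, and the $s$ vertices form a clique.
\end{proof}

With connected districts, even all three parameters together do not help. The next theorem strengthens~\cite[Theorem~3]{Dey}, which gives \NP-hardness for $m=k=2$.

\begin{theorem}\label{thm:mg}
Consider \MG with two alternatives, two districts and a bipartite graph. This problem is \W{1}-hard parameterized by the budget. For every fixed $\varepsilon>0$, it is \NP-hard to approximate within $n^{1-\varepsilon}$, even on instances with $\OPT<\infty$.
\end{theorem}

\begin{proof}
Suppose we seek an independent set of size $\ell$ in a graph $(U,E)$, where $1\le\ell\le|U|$. Let $L>\ell$ be an integer. The alternatives are $c$ and $z$. There is a $c$-voter $v_u$ for each $u\in U$. The other voters form the following stars, with arbitrarily chosen centers.
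\begin{itemize}
\item $T_1$ has $L$ $c$-voters and $L+\ell$ $z$-voters.
\item $T_2$ has $L+\ell+1$ $c$-voters and $L+|U|$ $z$-voters.
\item For each $e\in E$, $T_e$ has $L$ voters of each alternative.
\end{itemize}
Join $v_u$ to the centers of $T_1$, of $T_2$, and of every $T_e$ with $u\in e$. The graph is bipartite, with the centers forming one side. Let $P_1=T_1$, and let $P_2$ contain everyone else. Both districts are connected. The lead of $c$ over $z$ is $-\ell$ in $P_1$ and $\ell+1$ in $P_2$. Separating one leaf that votes for $c$ from all other voters gives leads $1$ and $0$, so $\OPT<\infty$.

If $J$ is an independent set of size $\ell$, move $\{v_u:u\in J\}$ to $P_1$. Every $T_e$ keeps a neighbor in the second district, so both districts stay connected. The leads become $0$ and $1$. Hence $\OPT\le\ell$.

Conversely, consider a solution with fewer than $L$ moves. Each star has at least $2L-1$ leaves. If its center moved, at least two leaves would stay behind as isolated vertices of their district. So no center moves. No leaf moves either, since it would be isolated in a district that contains the center of $T_1$ or of $T_2$. The moved voters are therefore $\{v_u:u\in J\}$ for some $J\subseteq U$. By (F2), $c$ wins the first district, so $|J|\ge\ell$. If $J$ contained both ends of an edge $e$, then $T_e$ would be cut off from $T_2$. So $J$ is independent.

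Taking $L=\ell+1$ and $B=\ell$ proves \W{1}-hardness. For the second claim, let $s=2|E|+4|U|+5$ and $L=s^{\lceil2/\varepsilon\rceil}$. Then $L\le n\le sL$, so $n^{1-\varepsilon}\le sL/L^\varepsilon\le L/s<L/\ell$. An algorithm with this ratio moves fewer than $L$ voters exactly when an independent set of size $\ell$ exists.
\end{proof}

\section{Results: Algorithms}

In this section, $p_{a,i}$ is the number of $a$-voters in $P_i$, and $h_i=\max_ap_{a,i}\ge1$. Let $W_i^0=\{a:p_{a,i}=h_i\}$ be the set of initial winners of district $i$.

We first match the exponent of $m$ in Theorem~\ref{thm:inapprox}. The hardness there comes from sharing out an alternative's limited supporters among districts. Our algorithm avoids this choice. It creates winners mainly by removing the voters of their rivals, which loses a factor $O(m)$.

\begin{theorem}\label{thm:approx}
There is a polynomial time algorithm for \MRG that decides whether $\OPT<\infty$ and, if so, finds a successful partition that moves at most $13m\cdot\OPT$ voters.
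\end{theorem}

\begin{proof}
We may assume that $k\ge2$ and that the initial partition is not successful, so $\OPT\ge1$. A \emph{plan} is a family $(W_i)_{i\in[k]}$ of nonempty subsets of $A$ with the following properties, where $\lambda=|\{i:c\in W_i\}|$.
\begin{itemize}
\item[(P1)] We have $2\le\lambda\le n_c$. If $\lambda=k$, then $n_a<n_c$ for all $a\ne c$.
\item[(P2)] Each $a\ne c$ belongs to at most $\min(\lambda-1,n_a)$ of the sets $W_i$.
\end{itemize}
The \emph{weight} of the plan is $m\sigma+\tau$, where
\[
\sigma=\sum_i\sum_{a\in W_i}(h_i-p_{a,i}),\qquad \tau=\sum_i|W_i^0\setminus W_i| .
\]

\emph{Finding a plan of minimum weight.} Try every $\lambda\le k$ that satisfies (P1), and build the following network. The source sends between $1$ and $m$ units to each district. Each district $i$ has an arc of capacity $1$ to each alternative $a$. This arc costs $-1$ if $a\in W_i^0$, and $m(h_i-p_{a,i})$ otherwise. The alternative $c$ sends exactly $\lambda$ units to the sink, and each $a\ne c$ sends at most $\min(\lambda-1,n_a)$. Integral flows correspond to plans with this $\lambda$, and the cost of a flow is the weight of its plan minus $\sum_i|W_i^0|$. So minimum cost flow computations find a plan of minimum weight, or show that there is no plan.

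\emph{If $\OPT<\infty$, some plan has weight at most $4m\cdot\OPT$.} Let $x_{a,i}$ be the vote counts in an optimal partition, and let $\delta_i=\sum_a|x_{a,i}-p_{a,i}|$. Then $\sum_i\delta_i\le2\OPT$. If $\delta_i=0$, put $W_i=W_i^0$. Otherwise let $W_i$ consist of one winner of the new district $i$, choosing $c$ if possible.

Then $\lambda$ is the new score of $c$, and every other alternative wins each district in which it is planned. With (F1) and (F2), this gives (P2) and $2\le\lambda\le n_c$. If $\lambda=k$, then each $a\ne c$ satisfies $x_{a,i}\le x_{c,i}$ for all $i$, strictly for at least one $i$, so $n_a<n_c$. Hence $(W_i)$ is a plan.

A district with $\delta_i=0$ adds nothing to the weight. Let $\delta_i\ge1$, $W_i=\{a\}$ and $b\in W_i^0$. Since $x_{a,i}\ge x_{b,i}$,
\[
h_i-p_{a,i}\le(p_{b,i}-x_{b,i})+(x_{a,i}-p_{a,i})\le\delta_i .
\]
So this district adds at most $m\delta_i+m\le2m\delta_i$. The total is at most $4m\cdot\OPT$.

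\emph{Every plan yields a successful partition with at most $3(m\sigma+\tau)+m$ moves.} We construct the partition in four steps.

\begin{enumerate}
\item \emph{Choose the winning counts.} Start with $\ell_i=\max(1,\min_{a\in W_i}p_{a,i})$. Then $1\le\ell_i\le h_i$ and $\sum_i(h_i-\ell_i)\le\sigma$. Call a pair $(a,i)$ with $a\in W_i$ \emph{vacant} if $p_{a,i}=0$. There are at most $\sigma$ vacant pairs. A vacant pair has $\ell_i=1$, and every other pair with $a\in W_i$ has $\ell_i\le p_{a,i}$. Hence the \emph{demand} $\sum_{i:a\in W_i}\ell_i$ of $a$ exceeds $n_a$ by at most the number of vacant pairs of $a$.

While the demand of some $a$ exceeds $n_a$, decrease by one some $\ell_i\ge2$ with $a\in W_i$. Such an $i$ exists because $a$ belongs to at most $n_a$ sets of the plan. Each decrease reduces the total excess demand, so there are at most $\sigma$ of them. At the end, each $a$ has demand at most $n_a$, and $\sum_i(h_i-\ell_i)\le2\sigma$.

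\item \emph{Remove excess voters.} Withdraw voters to a temporary pool, as few as possible, so that in district $i$ each $a\in W_i$ has at most $\ell_i$ votes and each $a\notin W_i$ has at most $\ell_i-1$. The number of $a$-voters withdrawn from district $i$ is $h_i-\ell_i+1$ if $a\in W_i^0\setminus W_i$, and at most $h_i-\ell_i$ otherwise. So the pool receives at most $2m\sigma+\tau$ voters.

\item \emph{Fill the vacant pairs.} For each vacant pair $(a,i)$, bring one $a$-voter to district $i$, taken from the pool or from a district $j$ with $a\notin W_j$. There are enough such voters, since the demand of $a$ is at most $n_a$. This involves at most $\sigma$ voters. Now each $a\in W_i$ has exactly $\ell_i\ge1$ votes in district $i$, and all other alternatives have fewer.

\item \emph{Empty the pool.} Put its $c$-voters into a district $i$ with $c\in W_i$.

Suppose first that $\lambda=k$. Then $c$ currently wins every district, and $n_a<n_c$ for all $a\ne c$. So we can return the $a$-voters without letting $a$ exceed $c$ in any district, and $a$ remains behind $c$ in at least one. The partition is successful.

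Suppose now that $\lambda<k$, and fix a district $i_0$ with $c\notin W_{i_0}$. For each $a\ne c$ with voters in the pool, apply the first applicable rule.
\begin{enumerate}
\item[(a)] If $a\in W_j$ and $c\notin W_j$ for some $j$, put these voters in district $j$.
\item[(b)] If $a,c\in W_j$ for some $j$, put these voters in district $i_0$, together with one more $a$-voter taken from district $j$.
\item[(c)] If $a$ belongs to no $W_j$, put these voters in district $i_0$.
\end{enumerate}
At most $m$ additional voters move. Districts with $c\in W_i$ receive only $c$-voters and lose no $c$-voters in this step, so $c$ has score at least $\lambda$. The other districts lose no voters. Thus the winning count of every district $i$ is at least $\ell_i$, and $a\ne c$ can win district $i$ only if $a\in W_i$ or $a$-voters were added to it in this step.

If $a$ had no voters in the pool, or rule (a) was applied, then $a$ wins only planned districts. Under rule (b), it may gain $i_0$ but loses $j$. Under rule (c), it wins at most $1\le\lambda-1$ districts. In every case its score is at most $\lambda-1$, so the partition is successful.
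\end{enumerate}

All districts are nonempty, and at most $2m\sigma+\tau+\sigma+m\le3(m\sigma+\tau)+m$ voters have moved.

It follows that a plan exists exactly when $\OPT<\infty$. A plan of minimum weight yields, in polynomial time, a solution with at most $12m\cdot\OPT+m\le13m\cdot\OPT$ moves.
\end{proof}

It remains to prove the tractable entries of Table~\ref{tab}. We write $|I|$ for the input size. The next algorithm guesses the winning counts, as in~\cite[Theorem~7]{Dey}. It handles prices by flows, in the spirit of Faliszewski~\cite{Fal}.

\begin{theorem}\label{thm:kB}
\RGB can be solved in time $\bigl(4\min(n,2B+1)\bigr)^k|I|^{O(1)}$. In particular, it is fixed-parameter tractable in $k+B$, and polynomial time solvable for constant $k$.
\end{theorem}

\begin{proof}
Guess the final score $\lambda$ of $c$ and the final winning count $w_i$ of every district. Since $1\le w_i\le n$ and $|w_i-h_i|\le B$, there are at most $k\min(n,2B+1)^k$ guesses.

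For $a\in A$ and $S\subseteq[k]$, let $F_a(S)$ be the least cost of placing all $a$-voters so that district $i$ has exactly $w_i$ of them for $i\in S$, and at most $w_i-1$ for $i\notin S$. Put $F_a(S)=\infty$ if this is impossible. Computing $F_a(S)$ is a minimum cost flow problem. The least cost of a successful partition consistent with the guess is the minimum of $\sum_aF_a(S_a)$ over families with $|S_c|=\lambda$, with $|S_a|<\lambda$ for $a\ne c$, and with $\bigcup_aS_a=[k]$. The last condition ensures that each $w_i$ is attained, so that $S_a$ is exactly the set of districts won by $a$.

To compute this minimum, process the alternatives in turn, and store the least cost for each possible union of the sets chosen so far. There are $2^k$ unions and at most $2^k$ choices for the next set.
\end{proof}

For $k+m$ we use Lenstra's theorem that feasibility of a mixed integer linear program is fixed-parameter tractable in the number of integer variables~\cite{Len}. Its use for priced election problems, with the remaining variables left fractional, follows Bredereck et al.~\cite{BFNST}.

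\begin{theorem}\label{thm:km}
\RGB is fixed-parameter tractable in $k+m$.
\end{theorem}

\begin{proof}
Guess the nonempty sets $W_1,\dots,W_k$ of final winners, with $c$ in strictly more sets than any other alternative. There are at most $2^{km}$ guesses. Take $km$ integer variables $x_{a,i}$. For all $a,a'\in W_i$ and $b\notin W_i$, require $x_{a,i}=x_{a',i}$, $x_{a,i}\ge1$ and $x_{a,i}\ge x_{b,i}+1$, where the first two conditions are imposed also when $W_i=A$. Take real variables $f_{v,i}\ge0$ with
\[
\sum_if_{v,i}=1\ \text{ for all }v,\qquad
\sum_{a\text{-voters }v}f_{v,i}=x_{a,i}\ \text{ for all }a,i,\qquad
\sum_{v,i}\pi(v,i)f_{v,i}\le B .
\]
A solution with the guessed winners satisfies this program. Conversely, for fixed integers $x_{a,i}$, the two families of equations define a transportation polytope, whose vertices are integral. So if the program is feasible, a vertex of minimum cost gives a partition with the guessed winners and cost at most $B$.
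\end{proof}

Our last algorithm is a small modification of the dynamic program of~\cite[Theorem~8]{Dey}. It records changes in scores instead of scores.

\begin{theorem}\label{thm:mB}
\MRG can be solved in time $(4B+1)^{O(m)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Describe the change of the vote counts in district $i$ by a vector $\mu_i\in\mathbb Z^A$ such that $(p_{a,i})_a+\mu_i$ is nonnegative and nonzero. A family of such vectors can be realized with at most $B$ moves exactly when $\sum_i\mu_i=0$ and $\sum_i\|\mu_i\|_1\le2B$. Indeed, each move changes two counts by one, and for each alternative we can match departures with arrivals.

Process the districts in turn. A state records the sum of the vectors chosen so far, the sum of their norms, and the resulting change in each score. Discard states whose norm sum exceeds $2B$. In the remaining states at most $2B$ districts have changed, so all $2m+1$ coordinates lie in $[-2B,2B]$. Each state has at most $(4B+1)^m$ transitions. Accept if some final state has vector sum $0$ and gives $c$ a strictly larger score than every other alternative.
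\end{proof}

\section{Conclusion}

Moving voters between districts is hard in a much stronger sense than \NP-completeness, even with unit prices and no graph. In that setting, the best polynomial time approximation ratio has exponent $1$ in the number of alternatives unless $\mathsf P=\NP$. Unless $\FPT=\W{1}$, fixed-parameter tractability in that setting needs two of the three parameters $k$, $m$ and $B$, and any two suffice.

Two questions remain open. First, we have not determined the approximation exponent of \MRG in the number of voters; our results place it between $1/2$ and $1$ if $\mathsf P\ne\NP$. Second, the model puts no bounds on district sizes, and Theorem~\ref{thm:approx} uses this freedom when it empties the pool. We do not know whether an $O(m)$-approximation exists when districts must remain roughly equal in size.

\begin{thebibliography}{99}\small

\bibitem{BKN} M.~Bentert, T.~Koana and R.~Niedermeier. The complexity of gerrymandering over graphs: paths and trees. arXiv:2102.08905, 2021.

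\bibitem{BFNST} R.~Bredereck, P.~Faliszewski, R.~Niedermeier, P.~Skowron and N.~Talmon. Mixed integer programming with convex/concave constraints: fixed-parameter tractability and applications to multicovering and voting. \emph{Theoretical Computer Science} 814, 2020.

\bibitem{CLR} A.~Cohen-Zemach, Y.~Lewenberg and J.~S. Rosenschein. Gerrymandering over graphs. \emph{AAMAS}, 2018.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{Dey} P.~Dey. Gerrymandering: a briber's perspective. arXiv:1909.01583, 2019.

\bibitem{Dey23} P.~Dey. Priced gerrymandering. \emph{Theoretical Computer Science}, 2023.

\bibitem{EFPS} E.~Eiben, F.~V. Fomin, F.~Panolan and K.~Simonov. Manipulating districts to win elections: fine-grained complexity. \emph{AAAI}, 2020.

\bibitem{Fal} P.~Faliszewski. Nonuniform bribery. \emph{AAMAS}, 2008.

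\bibitem{FHH} P.~Faliszewski, E.~Hemaspaandra and L.~A. Hemaspaandra. How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research} 35, 2009.

\bibitem{FLS} A.~Fraser, B.~Lavallee and B.~D. Sullivan. Parameterized complexity of gerrymandering. arXiv:2205.06857, 2022.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GJPRS} S.~Gupta, P.~Jain, F.~Panolan, S.~Roy and S.~Saurabh. Gerrymandering on graphs: computational complexity and parameterized algorithms. arXiv:2102.09889, 2021.

\bibitem{JKMS} K.~Jansen, S.~Kratsch, D.~Marx and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences} 79, 2013.

\bibitem{Len} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8, 1983.

\bibitem{LL} O.~Lev and Y.~Lewenberg. ``Reverse gerrymandering'': manipulation in multi-group decision making. \emph{AAAI}, 2019.

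\bibitem{LLR} Y.~Lewenberg, O.~Lev and J.~S. Rosenschein. Divide and conquer: using geographic manipulation to win district-based elections. \emph{AAMAS}, 2017.

\bibitem{SCDG} A.-A. Stoica, A.~Chakraborty, P.~Dey and K.~P. Gummadi. Minimizing margin of victory for fair political and educational districting. arXiv:1909.05583, 2019.

\end{thebibliography}
\end{document}
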